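\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent{Proof}\quad}{\hfill$\square$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}_2}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\opt}{opt}

\begin{document}

\title{The mean-field limit of optimal control with anticipating law: one anticipated statistic, arbitrary horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
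We study the optimal control of $N$ interacting diffusions whose drifts depend on a common forecast of one real statistic of their future empirical law. The statistic is read at the terminal time or after an exponentially distributed delay. The coefficients are bounded and Lipschitz, and the noise is additive and nondegenerate. The horizon is arbitrary, and no monotonicity, convexity or potential structure is assumed.

We identify the limit as $N\to\infty$. In general it is not the control problem for the McKean-Vlasov equation with anticipating law. The flow of laws may be random, and the forecast must obey two state constraints, which are given by an explicit product formula. Every limit of particle systems is a solution of this kind. Conversely, every such solution is a limit, and the optimal values converge, if the forecast is allowed a uniform error that tends to zero no faster than a small power of $1/N$. Examples show that the randomness, the constraints and this allowance are all needed.
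\end{abstract}

\section{Introduction}

The control of McKean-Vlasov equations is justified by a limit theorem: it describes the control of $N$ interacting particles when $N$ is large. General forms of this theorem are due to Lacker \cite{L17} and to Djete, Possama\"{\i} and Tan \cite{DPT}. Agram \cite{A} introduced controlled equations with \emph{anticipating} law,
\begin{equation}\label{agram}
dX(t)=b(t,X(t),P_{X(t+\delta)},u(t))dt+\sigma(t,X(t),P_{X(t+\delta)},u(t))dB(t),
\end{equation}
where $X(t)=X(T)$ for $t\geq T$, and proved well-posedness and a maximum principle for small $\delta$. For large $\delta$, one control may produce several self-fulfilling solutions. It is then unclear which of them a controller of a large population can obtain.

We answer this question when the future law acts through one real statistic $f$. The particles satisfy
\begin{equation}\label{intro}
\left\{
\begin{array}{l}
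dX^i(t)=b(t,X^i(t),\mu^N_t,Y(t),u^i(t))dt+\sigma dB^i(t),\qquad \mu^N_t=\frac1N\sum_{i}\delta_{X^i(t)},\\[4pt]
Y(t)=\E[f(\mu^N_T)+e+\int_t^Tk(s,\mu^N_s,Y(s))ds\,|\,\F_t],\qquad |e|\leq\lambda\ \text{ a.s.}
\end{array}
\right.
\end{equation}
We call $Y$ the forecast and $\lambda\geq0$ the tolerance. For $\lambda=0$ the forecast is exact. If $k=0$, the formal limit is $Y=f(P_{X(T)})$, as in (\ref{agram}) with $\delta\geq T$. If $k=(f(\mu)-y)/\delta$, truncated for large $|y|$, the formal limit is the average of $f(P_{X(t+s)})$ over an exponential delay $s$ with mean $\delta$, for any $\delta>0$. The cost need not be related to $f$. It is
\begin{equation}\label{cost}
J^N=\E\Big[g(\mu^N_T)+\frac1N\sum_{i=1}^N\int_0^Tl(t,X^i(t),\mu^N_t,Y(t),u^i(t))dt\Big],
\end{equation}
and $V^N_\lambda$ denotes its infimum over all solutions $(X,Y,u)$ of (\ref{intro}).

We assume that the coefficients are bounded and Lipschitz, that $\sigma$ is constant and invertible, and that the initial positions are i.i.d.\ with a fourth moment. We construct two functions $\Psi^\pm(t,\mu,y)$ by alternating a step of dynamic programming with Maxwell's equal area rule in the variable $y$. The limit problem is to minimize the cost over \emph{random} flows of laws $\mu_t$ and exact forecasts $Y(t)$, subject to
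\begin{equation}\label{constraint}
\Psi^+(t,\mu_t,Y(t))\leq0\leq\Psi^-(t,\mu_t,Y(t)).
\end{equation}
Our main result, Theorem \ref{main}, holds for every $T$ and says the following.
\begin{itemize}
\item If $\lambda_N\to0$, in particular if $\lambda_N=0$, every limit of particle systems is a random solution satisfying (\ref{constraint}).
\item If also $\lambda_N\geq N^{-1/(12d+48)}$, where $d$ is the dimension of one particle, every random solution satisfying (\ref{constraint}) is a limit. Moreover $V^N_{\lambda_N}$ converges to the value of the limit problem, and this value is attained.
\end{itemize}
The limit value can be larger or smaller than the value of the McKean-Vlasov problem, even when the McKean-Vlasov equation has a unique solution. We do not treat a fixed delay $\delta<T$, several statistics, or a diffusion coefficient depending on the state or the forecast.\newline

Existence for anticipating kinetic equations was studied by Kolokoltsov and Yang \cite{KY}. The closest limit theorems concern mean field games. Lacker \cite{L20} showed by compactness that limits of Nash equilibria are possibly random equilibria. Selection by an entropy condition was proved in models that reduce to one dimension by Cecchin, Dai Pra, Fischer and Pelino \cite{CDFP} and by Delarue and Foguen Tchuendom \cite{DF}. Daudin, Jackson and Seeger \cite{DJS} prove selection for submodular potential games. Graber and M\'esz\'aros \cite{GM} derived a scalar transport equation on the space of measures for games with one terminal statistic. In cases that reduce to finite dimension, they showed that its entropy solution need not be an equilibrium. Graber \cite{G} studied its vanishing noise limit on empirical measures. These selection results describe the outcome of a given game. Here we must describe all the outcomes that a controller can produce. To our knowledge, no limit theorem was known for control with anticipating law.

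Several ideas are borrowed. Brenier \cite{B} describes a scalar conservation law by a level set function that is transported and kept monotone, and Giga \cite{Gi} treats Hamilton-Jacobi equations with shocks; both work in finite dimension. The passage from an almost sure terminal condition to a state constraint comes from stochastic target theory, see Bouchard, Elie and Imbert \cite{BEI}. Lemma \ref{var} adapts to martingales Ui's argument \cite{U} that maximizers of a potential are robust to rare events, in the sense of Kajii and Morris \cite{KM}. The main new step is Proposition \ref{key}, an estimate that is uniform in $N$ and holds across shocks.\newline

Section 2 contains the assumptions and some tools. In Section 3 we solve the particle system and find its largest and smallest forecasts. Section 4 determines their limits. The limit theorem is proved in Section 5, and Section 6 gives examples.

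\section{Framework}

Let $\PP$ be the set of probability measures on $\R^d$ with finite second moment, endowed with the Wasserstein distance $W_2$. For $x\in(\R^d)^N$ and $\mu\in\PP$ we put
\[
\mu_x=\frac1N\sum_{i=1}^N\delta_{x_i},\qquad w(\mu)=1+\int|z|^4\mu(dz),\qquad \eps_N=N^{-1/(2d+8)}.
\]

\textbf{Assumptions (H.1)}
\begin{enumerate}
\item The control set $U$ is a compact metric space, and $\sigma$ is an invertible $d\times d$ matrix.
\item The functions $(b,l):[0,T]\times\R^d\times\PP\times\R\times U\to\R^d\times\R$, $k:[0,T]\times\PP\times\R\to\R$ and $f,g:\PP\to\R$ are bounded by $K$ and $K$-Lipschitz.
\item The initial law $\nu$ satisfies $w(\nu)<\infty$.
\end{enumerate}

These assumptions are in force throughout. The initial positions $\xi^i$ have law $\nu$, the $B^i$ are $d$-dimensional Brownian motions, and all are independent. For given $N$, $(\F_t)$ is the completed filtration generated by $(\xi^i,B^i)_{i\leq N}$. Its martingales are continuous. The letter $C$ denotes constants depending only on $K,T,d,\sigma,\nu$, while $C_N$ may also depend on $N$.

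Let $\psi:\R\to\R$ be continuous, with $\psi(y)-y$ bounded. Its \emph{isotonic projection} is
\begin{equation}\label{iso}
\Pi\psi(y)=\sup_{a\leq y}\ \inf_{c\geq y}\ \frac1{c-a}\int_a^c\psi(z)dz,
\end{equation}
where the mean over $[y,y]$ is $\psi(y)$. On functions of several variables, $\Pi$ acts on $y$. The next two lemmas are standard, and are proved in the Appendix.

\begin{lemma}\label{pi}
The function $\Pi\psi$ is nondecreasing. The map $\Pi$ fixes nondecreasing functions and preserves order. It commutes with the addition of constants, with translations of $y$, and with $\psi\mapsto-\psi(-\,\cdot)$. In particular it does not increase uniform distances. If $\theta=\Pi\psi(y)$, there is $a\leq y$ such that
\[
\psi(a)=\theta,\qquad \int_a^z(\psi(r)-\theta)dr\geq0\quad\text{for all }z\geq a.
\]
\end{lemma}

\begin{lemma}\label{emp}
If $Z_1,\dots,Z_N$ are independent in $\R^d$ and $\bar\mu=\frac1N\sum_iP_{Z_i}$, then $\E[W_2(\mu_Z,\bar\mu)]\leq C\eps_Nw(\bar\mu)$.
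\end{lemma}

We also use two known results.
\begin{itemize}
\item[(F1)] An SDE with bounded Borel drift and constant invertible diffusion matrix has a unique strong solution \cite{V}. Its marginals are the only weakly continuous probability solution of the Fokker-Planck equation with the same initial law \cite{F}. If the drift also depends, in a nonanticipating way, on an independent random environment, the solution can be chosen jointly measurable and adapted \cite[Appendix A]{L20}.
\item[(F2)] (Chattering lemma \cite{ENJ}.) If $q_t(du)$ is a progressively measurable process of probability measures on $U$, there are progressively measurable $U$-valued $u_n$ such that $\delta_{u_n(t)}(du)dt\to q_t(du)dt$ weakly, a.s.
\end{itemize}

\section{Solvability of the anticipating particle system}

\begin{definition}
A \emph{trajectory} on a time interval is a triple $(X,Y,u)$ with the following properties. The process $u$ is progressively measurable with values in $U^N$. The processes $X,Y$ are continuous and adapted, and $Y$ is bounded. The first line of (\ref{intro}) holds, and $Y(t)+\int^tk(s,\mu^N_s,Y(s))ds$ is a martingale.

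A \emph{system with tolerance} $\lambda$ is a trajectory on $[0,T]$ with $X^i(0)=\xi^i$ and $|Y(T)-f(\mu^N_T)|\leq\lambda$ a.s.
\end{definition}

Since the coefficients are Lipschitz, an initial position, a control and a bounded martingale determine a unique trajectory. The difficulty lies in the terminal condition.

Below, $\opt$ means $\max$ for the sign $+$ and $\min$ for the sign $-$. For $c\in\R$, consider on $[0,T]\times(\R^d)^N$ the equation
\begin{equation}\label{pde}
\left\{
\begin{array}{l}
\partial_tv+\frac12\sum_i\mathrm{tr}(\sigma\sigma^{\top}D_i^2v)+\displaystyle\opt_{\alpha\in U^N}\textstyle\sum_ib(t,x_i,\mu_x,v,\alpha_i)\cdot D_iv+k(t,\mu_x,v)=0,\\
v(T,x)=f(\mu_x)+c.
\end{array}
\right.
\end{equation}
For a solution $v$, let $R(t,x,\alpha)\geq0$ be the absolute difference between the optimum in (\ref{pde}) and the value of the same sum at $\alpha$.

\begin{proposition}\label{solv}
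For each sign, (\ref{pde}) has a unique bounded continuous solution $v=v^\pm_c$ that is $C^{1,2}$ for $t<T$ and has bounded gradient. We have $|v^\pm_c-c|\leq K(1+T)$, and $v^\pm_c(t,x)$ is continuous in $c$. Along any trajectory on $[s,t]$, the process $\Delta(r)=v(r,X(r))-Y(r)$ satisfies
\begin{equation}\label{comp}
\Delta(s)=\E\Big[\Gamma(t)\Delta(t)\pm\int_s^t\Gamma(r)R(r,X(r),u(r))dr\,\Big|\,\F_s\Big]
\end{equation}
for a process $\Gamma$ with $C_N^{-1}\leq\Gamma\leq C_N$.
\end{proposition}

\begin{proof}
The nonlinearity in (\ref{pde}) is bounded by $C_N(1+|Dv|)$, and is Lipschitz when $Dv$ is bounded. Duhamel's formula therefore gives a bounded solution, Lipschitz in $x$, on a short interval. It also gives
\[
\|Dv(t)\|_\infty\leq C_N+C_N\int_t^T(r-t)^{-1/2}(1+\|Dv(r)\|_\infty)dr.
\]
By the singular Gronwall lemma, $\|Dv\|_\infty\leq C_N$ uniformly in $c$, and the solution is global. Interior $L^p$ and Schauder estimates \cite{LSU} show that it is $C^{1,2}$ for $t<T$.

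By It\^o's formula and the Lipschitz continuity of $b,k$ in $y$, the drift of $\Delta$ is $a(r)\Delta(r)\mp R$, with $|a|\leq C_N$. This gives (\ref{comp}) with $\Gamma(r)=\exp(-\int_s^ra)$.

Let $\hat u(t,x)$ be a Borel optimizer in (\ref{pde}). By (F1), we can solve the state equation from any starting point with $u=\hat u(t,X)$ and $Y=v(t,X)$. It\^o's formula shows that this is a trajectory. We call it the \emph{extreme trajectory} of $v$. Its terminal value is $f(\mu^N_T)+c$, whence $|v-c|\leq K(1+T)$. Finally, apply (\ref{comp}) for $v^\pm_c$ along the extreme trajectory of $v^\pm_{c'}$, and then exchange $c$ and $c'$. We get $|v^\pm_c-v^\pm_{c'}|\leq C_N|c-c'|$. The same argument with $c=c'$ gives uniqueness.
\end{proof}

\begin{proposition}\label{corridor}
Let $\lambda\geq0$.
\begin{enumerate}
\item Every system with tolerance $\lambda$ satisfies $v^-_{-\lambda}(t,X(t))\leq Y(t)\leq v^+_\lambda(t,X(t))$ for all $t$. Each bound is attained by such a system.
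\item Let $(X,Y,u)$ be any trajectory on $[0,T]$ with $X^i(0)=\xi^i$. There is a system with tolerance $\lambda$ that coincides with it on the event where both inequalities are strict for all $t\in[0,T]$.
\end{enumerate}
\end{proposition}

\begin{proof}
The inequalities follow from (\ref{comp}) on $[t,T]$, and the extreme trajectories attain them. For the second statement, let $\tau$ be the first time at which one of the strict inequalities fails. From $\tau$ on, follow the extreme trajectory of $v^+_\lambda$ if $Y(\tau)\geq v^+_\lambda(\tau,X(\tau))$, and that of $v^-_{-\lambda}$ otherwise. On $\{0<\tau\leq T\}$ this creates no jump, by continuity, and $\{\tau=0\}\in\F_0$. Hence the martingale property is preserved. The terminal condition holds in all cases.
\end{proof}

\section{Limit of the extreme forecasts}

The functions $v^\pm_c$ can develop shocks as $N\to\infty$, so (\ref{comp}) gives no uniform estimate. We shall instead approximate the inverse of the map $c\mapsto v^\pm_c(t,x)$.

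\subsection{The product formula}

For $\phi:\PP\times\R\to\R$, define
\begin{equation}\label{Q}
Q^+_{t,h}\phi(\mu,y)=\inf_{(\xi,u)}\phi\big(P_{\xi+hb(t,\xi,\mu,y,u)+\sigma B(h)},\ y-hk(t,\mu,y)\big).
\end{equation}
The infimum is over $\R^d\times U$-valued random variables $(\xi,u)$ with $P_\xi=\mu$, independent of the Brownian motion $B$. Define $Q^-_{t,h}$ in the same way with a supremum. For a partition $\pi=\{t=t_0<\dots<t_n=T\}$, with steps $h_j=t_{j+1}-t_j$ and mesh $|\pi|$, put
\begin{equation}\label{product}
\Psi^\pm_\pi=\Pi Q^\pm_{t_0,h_0}\,\Pi Q^\pm_{t_1,h_1}\cdots\Pi Q^\pm_{t_{n-1},h_{n-1}}\big(y-f(\mu)\big).
\end{equation}
Without the factors $\Pi$, these would be the smallest and the largest terminal mismatch $Y(T)-f(\mu_T)$ for the Euler scheme of the McKean-Vlasov equation.

We need the same construction for $N$ particles. On points $z=(x,y)\in(\R^d)^N\times\R$ we use the norm $|z|^2=\frac1N\sum_i|x_i|^2+y^2$ and its scalar product. Put
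\[
F(t,z,\alpha)=\big((b(t,x_i,\mu_x,y,\alpha_i))_{i\leq N},\,-k(t,\mu_x,y)\big),\qquad S(s)=\big((\sigma B^i(s))_{i\leq N},\,0\big).
\]
Then $F$ is bounded, and Lipschitz in $(t,z)$, uniformly in $N$. Let
\[
Q^{N,+}_{t,h}\phi(z)=\min_{\alpha\in U^N}\E[\phi(z+hF(t,z,\alpha)+S(h))],
\]
and define $Q^{N,-}_{t,h}$ with a maximum. Let $\Psi^{N,\pm}_\pi$ be given by (\ref{product}), with these operators and the terminal function $y-f(\mu_x)$.

\begin{lemma}\label{scheme}
The functions $\Psi^\pm_\pi$ and $\Psi^{N,\pm}_\pi$ are nondecreasing in $y$, differ from $y$ by at most $K(1+T)$, and are $\Lambda$-Lipschitz, with $\Lambda$ independent of $N$ and $\pi$. Moreover
\begin{equation}\label{Ntomf}
|\Psi^{N,\pm}_\pi(x,y)-\Psi^\pm_\pi(\mu_x,y)|\leq Cn\eps_Nw(\mu_x).
\end{equation}
\end{lemma}

\begin{proof}
Each operator $Q$ increases $\sup|\phi-y|$ by at most $Kh$. It multiplies the Lipschitz constant by at most $1+Ch$: use the same control and the same noise at two starting points, after coupling the two laws optimally in (\ref{Q}). By Lemma \ref{pi}, $\Pi$ increases neither quantity. This proves the first sentence.

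The operators $Q^{N,\pm}$ are unchanged if the $\alpha_i$ are allowed to be independent random variables, independent of the noise. The averages $\frac1N\sum_i\delta_{x_i}\otimes P_{\alpha_i}$ are then exactly the laws of the pairs $(\xi,u)$ with $P_\xi=\mu_x$. Hence, if $\phi$ is $\Lambda$-Lipschitz and $\phi^N(x,y)=\phi(\mu_x,y)$, Lemma \ref{emp} gives
\[
|Q^{N,\pm}_{t,h}\phi^N(x,y)-Q^\pm_{t,h}\phi(\mu_x,y)|\leq C\eps_Nw(\mu_x).
\]
One Euler step multiplies the expectation of $w(\mu_x)$ by at most $1+Ch$. Since $\Pi$ does not increase uniform distances in $y$, (\ref{Ntomf}) follows by induction.
\end{proof}

\subsection{Variational inequality}

The next lemma constructs a forecast that starts close to a given level $a$ and is as high as possible on a given rare event. The filtration is Brownian, with trivial initial $\sigma$-field.

\begin{lemma}\label{var}
Let $h,\ell>0$. Let $H,\varphi$ be Lipschitz functions on $[a,A]$, with $\varphi$ nondecreasing and
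\begin{equation}\label{area}
\int_a^y(\varphi(r)-hH(r))dr\geq\ell(y-a),\qquad y\in[a,A].
\end{equation}
Let $D\in\F_h$ and $\epsilon>0$. Then there is a martingale $M$ on $[0,h]$, with values in $[a,A]$ and $M(h)=A$ on $D$, such that
\begin{gather}
\ell\,(M(0)-a)\leq(A-a)(h\|H\|_\infty+\|\varphi\|_\infty)P(D)+\epsilon,\label{v1}\\
P\Big(M(h)\leq A-1,\ \int_0^hH(M(s))ds>\varphi(M(h))+\epsilon\Big)\leq\epsilon.\label{v2}
\end{gather}
\end{lemma}

\begin{proof}
Let $\mathcal H$ and $\Phi$ be the primitives of $H$ and $\varphi$ vanishing at $a$. On the set of $[a,A]$-valued martingales with $M(h)=A$ on $D$, consider
\[
I(M)=\E\Big[\int_0^h\mathcal H(M(s))ds-\Phi(M(h))\Big].
\]
Since $\Phi$ is convex, $\E[\Phi(M(h))]\geq\E[\Phi(M(s))]$. By (\ref{area}),
\[
I(M)\leq\frac1h\int_0^h\E[h\mathcal H(M(s))-\Phi(M(s))]ds\leq-\ell(M(0)-a).
\]
The martingale with terminal value $a+(A-a)1_D$ shows that
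\[
\sup I\geq-(A-a)(h\|H\|_\infty+\|\varphi\|_\infty)P(D).
\]
Let $0<\tau\leq1$ with $\tau^2\leq\epsilon$, and choose $M$ with $I(M)\geq\sup I-\tau^2$. Then (\ref{v1}) holds.

Let $\Omega'$ be the event in (\ref{v2}). It is disjoint from $D$, and $M'(s)=M(s)+\tau P(\Omega'|\F_s)$ is a competitor. Taylor's formula gives
\begin{align*}
\tau^2\geq I(M')-I(M)&\geq\tau\E\Big[1_{\Omega'}\Big(\int_0^hH(M(s))ds-\varphi(M(h))\Big)\Big]-L\tau^2\\
&\geq\tau\epsilon P(\Omega')-L\tau^2,
\end{align*}
where $L=h\,\mathrm{Lip}(H)+\mathrm{Lip}(\varphi)$. Thus (\ref{v2}) holds if $\tau\leq\epsilon^2/(1+L)$.
\end{proof}

\subsection{An estimate uniform in the number of particles}

\begin{proposition}\label{key}
For every partition $\pi$ of $[t,T]$ into $n$ steps, and all $N,x,c$,
\[
|\Psi^{N,\pm}_\pi(x,v^\pm_c(t,x))-c|\leq C(|\pi|^{1/2}+nN^{-1/4}).
\]
\end{proposition}

\begin{proof}
A translation of $y$ preserves (H.1) and reduces the claim to $c=0$. The reflection $y\mapsto-y$, with $f,k$ replaced by $-f,-k$, preserves (H.1) and exchanges the two signs. By Lemma \ref{pi}, it is therefore enough to prove the upper bound, for both signs. The left side is bounded, so we may assume that $N$ is large.

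Fix a sign. Write $v=v_0^\pm$, and let $\Psi_j$ be the $N$-particle function associated with the partition $\{t_j<\dots<t_n\}$. Put $\ell=N^{-1/4}$, $\beta=|\pi|^{-1/2}$ and
\[
\eta_j=\sup_{x,p}\Big\{\Psi_j\big((x,v(t_j,x))+p\big)-\frac\beta2|p|^2\Big\},
\]
where $p$ ranges over $(\R^d)^N\times\R$. By Lipschitz continuity, the supremum may be restricted to $|p|\leq2\Lambda/\beta$, and $\eta_n\leq\Lambda^2/(2\beta)$. We shall prove
\begin{equation}\label{step}
\eta_j\leq\eta_{j+1}+C(h_j|\pi|^{1/2}+\ell).
\end{equation}
Summing over $j$ and taking $p=0$ in $\eta_0$ then gives the result.

Fix $j$, $x$ and $p$ with $|p|\leq2\Lambda/\beta$. Write $h=h_j$ and $y_0=v(t_j,x)$. We measure time from $t_j$ and use the filtration of the Brownian increments after $t_j$.

\emph{Step 1: the data for Lemma \ref{var}.} Put
\[
\psi(y)=Q^{N,\pm}_{t_j,h}\Psi_{j+1}((x,y)+p),\qquad\theta=\Pi\psi(y_0-\ell).
\]
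Since $\Pi\psi(y)=\Psi_j((x,y)+p)$, we have
\begin{equation}\label{theta}
\Psi_j((x,y_0)+p)\leq\theta+\Lambda\ell.
\end{equation}
Take $a\leq y_0-\ell$ from Lemma \ref{pi}. As $\psi(a)=\theta$, we have $|a|\leq C$. Let $A=K(1+2T)+1$, and define on $[a,A]$
\[
H(y)=\opt_{\alpha\in U^N}\ \beta\langle-p,F(t_j,(x,y),\alpha)\rangle,\qquad
\varphi(y)=\max_{a\leq r\leq y}\{\psi(r)-\theta+\ell+hH(r)\}.
\]
Since $\beta|p|\leq2\Lambda$, both functions are bounded by $C$ and $C$-Lipschitz. The function $\varphi$ is nondecreasing, and (\ref{area}) holds by the choice of $a$.

For each $y$ there is $\alpha_y\in U^N$ such that the point
\[
z_y=(x,y)+p+hF(t_j,(x,y)+p,\alpha_y)+S(h)
\]
satisfies
\begin{equation}\label{alpha}
\psi(y)\leq\E[\Psi_{j+1}(z_y)],\qquad\beta\langle-p,F(t_j,(x,y),\alpha_y)\rangle\geq H(y).
\end{equation}
Indeed, for the sign $+$ take a maximizer in $H(y)$, and for the sign $-$ take a maximizer in $\psi(y)$.

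\emph{Step 2: the rare event.} Let $\mathcal Y=\{a,a+\ell,a+2\ell,\dots\}\cap[a,A]$ and
\[
D=\Big\{\sup_{s\leq h}|S(s)|>C_0\sqrt h\Big\}\cup\bigcup_{y\in\mathcal Y}\big\{\Psi_{j+1}(z_y)<\E[\Psi_{j+1}(z_y)]-\ell\big\}.
\]
Apply Chebyshev's inequality to $\frac1N\sum_i\sup_{s\leq h}|\sigma B^i(s)|^2$. For a suitable constant $C_0$, it shows that the first event has probability at most $C/N$. Each $\Psi_{j+1}(z_y)$ is a $CN^{-1/2}$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration, the union has probability at most $C\ell^{-1}e^{-N\ell^2/C}$. Hence $P(D)\leq C/N$.

Let $0<\epsilon\leq\ell^2/4$, and take $M$ from Lemma \ref{var}. For large $N$, (\ref{v1}) gives $M(0)\leq a+\ell/2\leq y_0-\ell/2$.

\emph{Step 3: a trajectory driven by $M$.} For a control $u$, let $Z=(X,Y)$ solve
\begin{equation}\label{Z}
Z(s)=(x,M(s))+\int_0^sF(t_j+r,Z(r),u(r))dr+S(s).
\end{equation}
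This is a trajectory, and $\Delta(s)=v(t_j+s,X(s))-Y(s)$ satisfies $\Delta(0)\geq\ell/2$. We claim that $u$ can be chosen so that
\begin{equation}\label{u}
\beta\langle-p,F(t_j,(x,M(s)),u(s))\rangle\leq H(M(s)),\qquad\E[\Gamma(h)\Delta(h)]\geq\ell/4.
\end{equation}
For the sign $-$, let $u(s)$ be a Borel minimizer in $H(M(s))$. The second inequality then follows from (\ref{comp}).

For the sign $+$, the first inequality holds for every $u$. Take a fine grid $(s_i)$ of $[0,h]$, and use the control $\hat u(t_j+s_i,X(s_i))$ on $[s_i,s_{i+1})$. The function $R$ is bounded, is continuous before time $T$, and vanishes along this trajectory at the grid times. Since the drift is bounded, $\E\int_0^hR\,ds$ tends to zero with the mesh, by dominated convergence. For a fine enough grid, (\ref{comp}) gives the second inequality.

As $|\Delta|\leq C$, (\ref{u}) implies $P(\Delta(h)>0)\geq1/C_N$, with $C_N$ independent of $\epsilon$. We now require $\epsilon<1/C_N$. Then there is an outcome for which $\Delta(h)>0$ and the event in (\ref{v2}) does not occur. \emph{We fix this outcome.} The constant $C_N$ plays no further role.

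Since $Y(h)<v(t_{j+1},X(h))\leq K(1+T)$, we have $M(h)<A-1$. Thus the outcome is not in $D$, and $\int_0^hH(M(s))ds\leq\varphi(M(h))+\epsilon$. Round down to $\mathcal Y$ a point that attains the maximum in $\varphi(M(h))$. We obtain $y\in\mathcal Y$ with $y\leq M(h)$ and
\begin{equation}\label{first}
\theta\leq\psi(y)+hH(y)-\int_0^hH(M(s))ds+C\ell.
\end{equation}

\emph{Step 4: conclusion.} Put
\[
q=p+hF(t_j,(x,y)+p,\alpha_y)-\int_0^hF(t_j+s,Z(s),u(s))ds.
\]
By (\ref{Z}), $z_y=(X(h),\,Y(h)-M(h)+y)+q$. Moreover $Y(h)-M(h)+y\leq v(t_{j+1},X(h))$. Using (\ref{alpha}), the definition of $D$ and the monotonicity of $\Psi_{j+1}$, we get
\begin{equation}\label{second}
\psi(y)\leq\Psi_{j+1}(z_y)+\ell\leq\eta_{j+1}+\frac\beta2|q|^2+\ell.
\end{equation}
Outside $D$ we have $|Z(s)-(x,M(s))|\leq C\sqrt h$. Also $|q-p|\leq Ch$, $|p|\leq C|\pi|^{1/2}$ and $\beta|p|\leq C$. Expanding the square and using (\ref{alpha}) and (\ref{u}), we find
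\begin{equation}\label{third}
\frac\beta2|q|^2\leq\frac\beta2|p|^2-hH(y)+\int_0^hH(M(s))ds+Ch|\pi|^{1/2}.
\end{equation}
When we combine (\ref{first})--(\ref{third}), the terms in $H$ cancel:
\[
\theta\leq\eta_{j+1}+\frac\beta2|p|^2+C(h|\pi|^{1/2}+\ell).
\]
Together with (\ref{theta}), this proves (\ref{step}).
\end{proof}

\subsection{Passage to the limit}

\begin{theorem}\label{psi}
Under (H.1) there are functions $\Psi^\pm:[0,T]\times\PP\times\R\to\R$, with $\Psi^\pm(T,\mu,y)=y-f(\mu)$, such that for every partition $\pi$ of $[t,T]$,
\[
|\Psi^\pm_\pi(\mu,y)-\Psi^\pm(t,\mu,y)|\leq C|\pi|^{1/2}.
\]
They are nondecreasing in $y$, $\Lambda$-Lipschitz in $(\mu,y)$ and uniformly $\frac12$-H\"older in $t$. For all $N,t,x,c$,
\begin{equation}\label{inverse}
|\Psi^\pm(t,\mu_x,v^\pm_c(t,x))-c|\leq C\eps_N^{1/3}w(\mu_x).
\end{equation}
\end{theorem}

\begin{proof}
We omit the sign. Since $N^{-1/4}\leq\eps_N$, Lemma \ref{scheme} and Proposition \ref{key} give
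\begin{equation}\label{both}
|\Psi_\pi(\mu_x,v_c(t,x))-c|\leq C|\pi|^{1/2}+Cn\eps_Nw(\mu_x).
\end{equation}
By Proposition \ref{solv}, every real $y$ equals $v_c(t,x)$ for some $c$. For two partitions $\pi,\pi'$ of $[t,T]$, with $n$ and $n'$ steps, we deduce
\[
|\Psi_\pi(\mu_x,y)-\Psi_{\pi'}(\mu_x,y)|\leq C(|\pi|^{1/2}+|\pi'|^{1/2})+C(n+n')\eps_Nw(\mu_x).
\]
By repeating the points $x_i$, we can let $N\to\infty$ with $\mu_x$ fixed, which removes the last term. Empirical measures are dense in $\PP$, so $\Psi_\pi$ converges uniformly at the stated rate. Monotonicity and the Lipschitz bound pass to the limit. A uniform partition with $n=\lceil\eps_N^{-2/3}\rceil$ in (\ref{both}) gives (\ref{inverse}).

For the regularity in time, let $s<t$, let $\pi$ be a partition of $[s,T]$ containing $t$, and put $\phi_r(\mu,y)=\Psi_{\pi\cap[t,T]}(\mu*P_{\sigma B(r)},y)$. These functions are $\Lambda$-Lipschitz and nondecreasing in $y$. Hence $|\Pi Q_{t_j,h}\phi_r-\phi_{r+h}|\leq Ch$, and by induction $|\Psi_\pi-\phi_{t-s}|\leq C(t-s)$. Also $|\phi_{t-s}-\phi_0|\leq C\sqrt{t-s}$. It remains to let $|\pi|\to0$.
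\end{proof}

\section{Mean-field limit of the control problem}

\subsection{The limit problem}

Let $\mathcal M$ be the set of measures on $[0,T]\times\R^d\times U$ whose first marginal is Lebesgue measure, with the weak topology. Let
\[
\mathcal E=C([0,T];\PP)\times\mathcal M\times L^2(0,T).
\]
The \emph{outcome} of a trajectory is the $\mathcal E$-valued random variable $(\mu^N,m^N,Y)$, where $m^N=\frac1N\sum_idt\,\delta_{(X^i(t),u^i(t))}$.

For an $\mathcal E$-valued random variable $(\mu,m,Y)$, let $\G_t$ be generated by its restriction to $[0,t]$. We use the predictable representative $Y(t)=\limsup_nn\int_{t-1/n}^tY(s)ds$.

\begin{definition}\label{adm}
We call $(\mu,m,Y)$ a \emph{random solution} if (a) and (b) hold.
\begin{enumerate}
\item[(a)] Almost surely, $\mu_0=\nu$, $m(dt,dx,U)=dt\,\mu_t(dx)$, and for all $t$ and $\phi\in C_c^\infty(\R^d)$,
\[
\int\phi\,d(\mu_t-\nu)=\int_{[0,t]\times\R^d\times U}\Big(b(s,x,\mu_s,Y(s),u)\cdot D\phi+\tfrac12\mathrm{tr}(\sigma\sigma^\top D^2\phi)\Big)dm.
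\]
\item[(b)] For a.e.\ $t$, $Y(t)=\E[f(\mu_T)+\int_t^Tk(s,\mu_s,Y(s))ds\,|\,\G_t]$ a.s.
\end{enumerate}
It is \emph{admissible} if, in addition,
\begin{enumerate}
\item[(c)] $\Psi^+(t,\mu_t,Y(t))\leq0\leq\Psi^-(t,\mu_t,Y(t))$, $dt\,dP$-a.e.
\end{enumerate}
\end{definition}

The cost of a random solution is
\[
J=\E\Big[g(\mu_T)+\int l(t,x,\mu_t,Y(t),u)\,m(dt,dx,du)\Big].
\]
Let $V$ be the infimum of $J$ over admissible solutions. Let $V^{\rm det}$ be its infimum over deterministic solutions of (a) and (b). Thus $V^{\rm det}$ is the value of the McKean-Vlasov problem with anticipating law, with relaxed controls.

\subsection{The limit theorem}

\begin{theorem}[Mean-field limit]\label{main}
Assume (H.1), let $T>0$ be arbitrary, and put $\gamma=1/(12d+48)$. Let $\lambda_N\geq0$ tend to zero.
\begin{enumerate}
\item[(i)] The outcomes of any sequence of systems with tolerances $\lambda_N$ are tight, and every limit in law is an admissible solution. In particular $\liminf_NV^N_{\lambda_N}\geq V$.
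\item[(ii)] If $\lambda_N\geq N^{-\gamma}$, every admissible solution is the limit in law of the outcomes of such a sequence.
\item[(iii)] The infimum $V$ is attained. If $\lambda_N\geq N^{-\gamma}$, then $V^N_{\lambda_N}\to V$. Moreover
\[
\lim_{\lambda\downarrow0}\liminf_{N\to\infty}V^N_\lambda=\lim_{\lambda\downarrow0}\limsup_{N\to\infty}V^N_\lambda=V.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (i).} Since the drift is bounded, all trajectories starting from $(\xi^i)$ satisfy
\begin{equation}\label{moment}
\E[\sup_tw(\mu^N_t)]\leq C,\qquad\E[W_2(\mu^N_s,\mu^N_t)^4]\leq C|t-s|^2.
\end{equation}
Hence $\mu^N$ and $m^N$ are tight. The forecasts are uniformly bounded, and each is a martingale plus a $K$-Lipschitz process. By orthogonality of increments,
\[
\E\int_0^{T-r}|Y(t+r)-Y(t)|^2dt\leq Cr.
\]
So they are bounded in $L^2(\Omega;H^{1/4}(0,T))$, and tight in $L^2(0,T)$.

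Let $(\mu,m,Y)$ be a limit in law. The integrals against $m$ in (a) and in $J$ are continuous on $\mathcal E$. To see this, approximate $Y$ in $L^2$ by a continuous function, and use the Lipschitz bound in $y$ and the fixed time marginal of $m$. In particular the costs converge. By It\^o's formula, the outcomes satisfy the equation in (a), with $\mu_0^N$ in place of $\nu$, up to a martingale of variance $O(1/N)$. This proves (a).

Put
\begin{equation}\label{zeta}
\zeta=f(\mu_T)+\int_0^Tk(r,\mu_r,Y(r))dr,\qquad M(s)=Y(s)+\int_0^sk(r,\mu_r,Y(r))dr.
\end{equation}
Let $\phi$ be a bounded continuous function of the restriction to $[0,t]$, and let $t'>t$. For the $N$-th system, the analogue of $\E[\phi\int_t^{t'}(M(s)-\zeta)ds]$ is $O(\lambda_N)$. Hence this expectation vanishes for the limit. The processes $\phi1_{(t,t']}$ generate the predictable $\sigma$-field, and $M$ is predictable. Therefore $M(s)=\E[\zeta|\G_s]$ for a.e.\ $s$, which is (b).

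By Proposition \ref{corridor}, monotonicity in $y$ and (\ref{inverse}), the $N$-th system satisfies
\[
\Psi^+(t,\mu^N_t,Y(t))\leq\lambda_N+C\eps_N^{1/3}w(\mu^N_t),
\]
and the symmetric bound for $\Psi^-$. With (\ref{moment}), this gives (c).

\emph{Part (ii).} Fix an admissible solution. Define $\zeta$ by (\ref{zeta}), and now set $M(s)=\E[\zeta|\G_s]$ for every $s$. By (b), this agrees with (\ref{zeta}) for a.e.\ $s$.

\emph{Step 1: one particle supplies the randomness.} Let $N\geq2$, $h=T/N$ and $t_j=jh$. Let $\omega_j$ be the restriction of $(\mu,m,Y)$ to $[0,t_j]$. We construct a copy of the solution from $B^1$. Sample $\omega_2$ as a function of $B^1(t_1)$. For $2\leq j\leq N-1$, sample $\omega_{j+1}$ from its conditional law given $\omega_j$, using $B^1(t_j)-B^1(t_{j-1})$. Then $\G_t\subset\F_t$ for $t\geq h$. For $1\leq j\leq N-1$, the conditional law of the solution given $\F_{t_j}$ is its conditional law given $\G_{t_{j+1}}$.

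Hence the continuous martingale $\hat M(t)=\E[\zeta|\F_t]$ satisfies $\hat M(t_j)=M(t_{j+1})$ for these $j$, and
\begin{equation}\label{ahead}
\hat M(t)=\E[M(s)|\F_t]\qquad\text{whenever }(t+2h)\wedge T\leq s\leq T.
\end{equation}
On $[t_{j-1},t_j]$, write $\hat M(t)-M(t)=(\hat M(t)-\hat M(t_j))+(M(t_{j+1})-M(t))$. By orthogonality of increments, the process $\bar Y(t)=\hat M(t)-\int_0^tk(r,\mu_r,Y(r))dr$ satisfies
\begin{equation}\label{ybar}
\E\int_0^T|\bar Y(t)-Y(t)|^2dt=\E\int_0^T|\hat M(t)-M(t)|^2dt\leq Ch.
\end{equation}

\emph{Step 2: reference particles.} Disintegrate $m=dt\,\mu_t(dx)\kappa_t(x,du)$, with a $(\G_t)$-predictable kernel $\kappa$. For $i\geq2$, use (F1) to solve
\[
d\bar X^i=\int_Ub(t,\bar X^i,\mu_t,Y(t),u)\kappa_t(\bar X^i,du)\,dt+\sigma dB^i,\qquad\bar X^i(0)=\xi^i.
\]
Put $\bar X^1=\xi^1+\sigma B^1$. For $t\geq h$, $\bar X(t)$ is $\F_t$-measurable. By (a) and (F1), given $B^1$, the processes $\bar X^i$, $i\geq2$, are i.i.d.\ with marginals $\mu_t$. In particular, a.s.,
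\begin{equation}\label{holder}
w(\mu_t)\leq C,\qquad W_2(\mu_s,\mu_t)\leq C|t-s|^{1/2}.
\end{equation}
Apply Lemma \ref{emp}, conditionally on $B^1$, at $n$ equally spaced times. The first particle contributes $O(N^{-1/2})$. The oscillation of $\mu_{\bar X(t)}$ on one cell has fourth moment $O(n^{-2})$, so the largest oscillation has mean $O(n^{-1/4})$. With $n=\lceil\eps_N^{-4/5}\rceil$ we get
\begin{equation}\label{lln}
\E[\sup_tW_2(\mu_{\bar X(t)},\mu_t)]\leq C(n\eps_N+n^{-1/4})\leq C\eps_N^{1/5}.
\end{equation}

\emph{Step 3: a trajectory.} For $i\geq2$ and $t>h$, give particle $i$ the relaxed control $\kappa_t(\bar X^i(t),du)$. Otherwise use a fixed element of $U$. These controls are $(\F_t)$-progressive. Let $(\hat X,\hat Y)$ solve the state equation from $(\xi^i)$ with these controls and with
\[
\hat Y(t)=\hat M(t)-\int_0^tk(r,\mu_{\hat X(r)},\hat Y(r))dr.
\]
In the norm of Section 4, the distance $\rho(t)=|(\hat X,\hat Y)(t)-(\bar X,\bar Y)(t)|$ satisfies
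\[
\rho(t)\leq CN^{-1/2}+C\int_0^t\big(\rho(r)+W_2(\mu_{\bar X(r)},\mu_r)+|\bar Y(r)-Y(r)|\big)dr.
\]
Gronwall's lemma, (\ref{ybar}) and (\ref{lln}) give
\begin{equation}\label{close}
\E\big[\sup_t\big(\rho(t)+W_2(\mu_{\hat X(t)},\mu_t)\big)\big]\leq C\eps_N^{1/5}.
\end{equation}
Given $B^1$, the measures $dt\,\delta_{\bar X^i(t)}(dx)\kappa_t(x,du)$, $i\geq2$, are i.i.d.\ with mean $m$. By the law of large numbers, (\ref{ybar}) and (\ref{close}), the outcome of $(\hat X,\hat Y)$ therefore converges in law to $(\mu,m,Y)$.

For fixed $N$ and $\hat M$, the pair $(\hat X,\hat Y)$ depends continuously on the relaxed controls, path by path. By (F2), we may replace them by $U$-valued controls while keeping (\ref{close}) and the convergence in law. We then have a trajectory.

\emph{Step 4: the terminal condition.} We first show that a.s., for all $t$,
\begin{equation}\label{almost}
\Psi^+(t,\mu_t,\bar Y(t))\leq C\sqrt h.
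\end{equation}
Fix $t$. If $t+3h\leq T$, choose $s\in[t+2h,t+3h]$ at which (b) and (c) hold a.s. Otherwise take $s=T$. In both cases $\Psi^+(s,\mu_s,M(s)-\int_0^sk)\leq0$, where $k$ is evaluated along $(\mu,Y)$. By (\ref{holder}) and Theorem \ref{psi},
\[
\Psi^+\Big(t,\mu_t,M(s)-\int_0^tk\Big)\leq C\sqrt h.
\]
If $t\geq h$, this says that $M(s)$ lies in an $\F_t$-measurable closed half-line. By (\ref{ahead}), $\hat M(t)$ lies in the same half-line. If $t<h$, argue in the same way with $(0,\nu,0)$ in place of $(t,\mu_t,\int_0^tk)$, at a further cost $C\sqrt h$. Continuity in $t$ gives (\ref{almost}).

Recall that $\lambda_N\geq N^{-\gamma}=\eps_N^{1/6}$. By (\ref{close}) and (\ref{almost}) on one side, and (\ref{inverse}) and (\ref{moment}) on the other, the probability that
\[
\Psi^+(t,\mu_{\hat X(t)},\hat Y(t))<\frac{\lambda_N}2<\Psi^+\big(t,\mu_{\hat X(t)},v^+_{\lambda_N}(t,\hat X(t))\big)\quad\text{for all }t
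\]
tends to one. On this event $\hat Y(t)<v^+_{\lambda_N}(t,\hat X(t))$ for all $t$. The lower bound by $v^-_{-\lambda_N}$ is obtained in the same way. Proposition \ref{corridor} now gives a system with tolerance $\lambda_N$ that coincides with our trajectory with probability tending to one. This proves (ii).

\emph{Part (iii).} Systems exist by Proposition \ref{corridor}, so admissible solutions exist by (i). Let $\lambda_N\geq N^{-\gamma}$. By (ii), $\limsup_NV^N_{\lambda_N}\leq V$. Apply (i) to systems that are optimal up to $1/N$. This gives $V^N_{\lambda_N}\to V$, and any limit of their outcomes is admissible with cost $V$.

Finally, $V^N_\lambda$ is nonincreasing in $\lambda$, so $\limsup_NV^N_\lambda\leq V$ for every $\lambda>0$. Part (i), applied along a diagonal subsequence, gives $\lim_{\lambda\downarrow0}\liminf_NV^N_\lambda\geq V$.
\end{proof}

\begin{remark}
Steps 1--3 do not use (c). Thus every random solution is a limit of trajectories with $\E|Y(T)-f(\mu^N_T)|\to0$. The constraints (c) arise because the forecast must also be consistent on rare events.
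\end{remark}

When the cost is the anticipated quantity itself, no tolerance is needed for generic data.

\begin{corollary}
Assume (H.1), $g=f$ and $l=k$. If $\Psi^-(0,\nu,\cdot)$ has a single zero $y^-$, then $V^N_0\to V=y^-$. This hypothesis holds after replacing $f$ by $f+c$, for all but countably many $c\in\R$.
\end{corollary}

\begin{proof}
Here $|J^N-\E[Y(0)]|\leq\lambda$. By Proposition \ref{corridor}, $|V^N_\lambda-\E[v^-_{-\lambda}(0,\xi^1,\dots,\xi^N)]|\leq\lambda$. By (\ref{inverse}), the last expectation tends to $y^-$ along any sequence $\lambda_N\to0$. Replacing $f$ by $f+c$ replaces $\Psi^-$ by $\Psi^--c$, and a monotone function has at most countably many flat levels.
\end{proof}

\section{Examples}

Let $d=1$, $\sigma=1$, $k=0$ and $\nu=\delta_{x_0}$. Let $\chi(z)=\max(-1,\min(z,1))$ and $f(\mu)=\chi(\int x\,d\mu)$. Coefficients are truncated for $|y|>2$, which has no effect when $\lambda\leq1$.

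In the first two examples, $T=2$, $U=[-r,r]$, $b=a(t)y+u$, $l=0$ and $g=-f$. Let $\varrho_N$ solve the viscous Burgers equation
\[
\partial_t\varrho+a(t)\varrho\,\partial_z\varrho+\tfrac1{2N}\partial^2_z\varrho=0,\qquad\varrho(2,\cdot)=\chi.
\]
It is odd and nondecreasing in $z$. Substitution in (\ref{pde}) shows that, for $|c|\leq1$,
\[
v^+_c(t,x)=c+\varrho_N\Big(t,\ \frac1N\sum_ix_i+r(2-t)+c\int_t^2a(s)ds\Big).
\]
By Proposition \ref{corridor}, $|V^N_\lambda+v^+_\lambda(0,x_0,\dots,x_0)|\leq\lambda$. As $N\to\infty$, $\varrho_N(t,\cdot)$ converges to the entropy solution $\varrho(t,\cdot)$ \cite{K}. By monotonicity, the convergence holds at every point of continuity.

\begin{example}[The constraints and the tolerance are needed]
Let $a=1$, so that $\varrho(0,z)=\mathrm{sign}(z)$. By Theorem \ref{main}(iii), $V=-1$ if $x_0+2r\geq0$, and $V=1$ otherwise. The McKean-Vlasov equation has the solution $Y=1$, $u=r$ as soon as $x_0+2r\geq-1$. Hence
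\[
V^{\rm det}=-1,\qquad V=1\qquad\text{for }-1\leq x_0+2r<0.
\]
The McKean-Vlasov problem attains the lowest possible cost, while the particle system is held at the highest.

If $x_0+2r=0$, oddness gives $V^N_0=0$ for all $N$, while $V=-1$. So (ii) and the convergence of values can fail for $\lambda_N=0$.
\end{example}

\begin{example}[A unique solution need not be admissible]
Let $r=0$, $x_0=1$ and $a(t)=-\pi\sin(\pi t)$. Since $\int_0^2a=0$, the only deterministic solution has $Y=1$, and $V^{\rm det}=-1$. Backward in time, the entropy solution first forms the shock $\varrho(1,z)=\mathrm{sign}(z)$. This then opens into the rarefaction wave $\varrho(0,z)=\chi(z/2)$; compare \cite{GM}. Hence $V=-\frac12$, and no admissible solution is deterministic. For $g=f$ the same computation, with $v_c^-=v_c^+$, gives $V=\frac12<1=V^{\rm det}$.
\end{example}

\begin{example}[Randomness matters on short horizons]
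Let $0<T\leq1$, $x_0=0$, $b=u\in[-1,1]$, $l=y^2/T$ and $g=-f^2$. Every deterministic solution has cost zero. Let all particles use $u=0$ until $T/2$, and $u=\varsigma:=\mathrm{sign}(B^1(T/2))$ afterwards. With the exact forecast, the costs converge to
\[
\frac{T^2}4\Big(\frac1T\int_0^T\E\big[\E[\varsigma|\F_t]^2\big]dt-1\Big)<0.
\]
By Theorem \ref{main}(i), $V<0=V^{\rm det}$.
\end{example}

\section{Appendix}

\noindent{Proof of Lemma \ref{pi}}\quad Let $G$ be a primitive of $\psi$, and let $\theta$ be a subgradient at $y$ of the convex envelope of $G$. The function $G(z)-\theta z$ grows quadratically, and $y$ minimizes its convex envelope. So it has global minimizers $a\leq y\leq c$, and $\psi(a)=\psi(c)=\theta$. The mean of $\psi$ is at least $\theta$ on every interval $[a,z]$, and at most $\theta$ on every interval $[z,c]$. Thus $(a,c)$ is a saddle point in (\ref{iso}), with value $\theta$. This proves the last assertion. It also shows that the supremum and the infimum can be exchanged, which gives the symmetry under reflection. The other properties are read directly from (\ref{iso}).\hfill$\square$\medskip

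\noindent{Proof of Lemma \ref{emp}}\quad Write $s=\eps_N$. Let $p$ round the points of $[-1/s,1/s]^d$ to a grid of mesh $s$, and send all other points to $0$. Then $|z-p(z)|^2\leq Cs^2(1+|z|^4)$. The range of $p$ has at most $Cs^{-2d}$ points and diameter at most $C/s$. By independence and the Cauchy-Schwarz inequality, the expected total variation distance between $p_\#\mu_Z$ and $p_\#\bar\mu$ is at most $C(s^{-2d}/N)^{1/2}$. Since $N^{-1/2}=s^{d+4}$,
\[
\E[W_2(\mu_Z,\bar\mu)^2]\leq Cs^2w(\bar\mu)+Cs^{-2-d}N^{-1/2}\leq Cs^2w(\bar\mu).
\]
As $w\geq1$, the claim follows.\hfill$\square$

\end{document}
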